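# Averaged stochastic approximation with Hölder noise: a short proof and a correction of the rate for compressed least-squares regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of the main convergence bound of Philippenko and Dieuleveut (2024), which concerns averaged stochastic approximation on a quadratic function under a Hölder-type condition on the noise. The proof sums the recursion and its square along each eigenvector of the Hessian. It uses no auxiliary process, no unrolling and no outside lemma.

The bound is false as printed, and we give a two-dimensional counterexample. The error is confined to one of the two branches of the initial-condition term. We prove the bound with the original assumptions and constants, after adding to that branch a correction that cannot be divided by more than 15. The correction vanishes beyond an explicit horizon when additive noise is present. The same method proves their theorem for linear multiplicative noise exactly as stated.

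## 1. Introduction

Distributed learning algorithms often compress stochastic gradients to save communication (Alistarh et al., 2017). Least-squares regression is a natural setting in which to measure the cost of compression (Philippenko and Dieuleveut, 2024; Zhang et al., 2025), because averaged stochastic gradient descent without compression, also called least mean squares (LMS), is well understood there (Bach and Moulines, 2013; Défossez and Bach, 2015; Zou et al., 2021; Zhao et al., 2026).

Simplified analyses of LMS exist (Jain et al., 2017; Meterez et al., 2025), but they use the fact that its noise is affine in the iterate. Quantization destroys this property. Philippenko and Dieuleveut (2024), hereafter PD, replace it by a Hölder-type condition, and derive under this condition the bound on which their comparison of compressors rests. We know of no other proof of that bound.

> Our aim is to obtain this bound directly from the recursion, and to determine the form in which it is true.

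**Take-away 1.** *Summing the recursion expresses the averaged iterate as a martingale minus the last iterate. The last iterate is non-negatively correlated with the average, so it can be discarded at no cost.*

**Take-away 2.** *The initial error generates multiplicative noise. The printed bound omits this contribution from its $1/K^2$ term, and no universal constant makes up for the omission.*

We work in the framework of PD.

**Definition 1 (Linear stochastic approximation).** Let $F$ be a quadratic function on $\mathbb R^d$ with Hessian $H\succ0$ and minimizer $w_*$. Let $(\xi_k)_{k\ge1}$ be i.i.d. random fields on $\mathbb R^d$ with $\mathbb E[\xi_1(\eta)]=0$ for every $\eta$. Given $w_0\in\mathbb R^d$ and a step-size $\gamma>0$, the errors $\eta_k=w_k-w_*$ follow
$$
\eta_k=(I-\gamma H)\eta_{k-1}+\gamma\,\xi_k(\eta_{k-1}),\qquad k\ge1. \tag{LSA}
$$

**Challenges, contributions and structure.** PD compare (LSA) with an auxiliary sequence driven by the additive noise alone. They split that sequence into two more, and bound one of these with Lemma 2 of Bach and Moulines (2013). They then unroll the remaining difference into matrix geometric sums. For linear noise they use an infinite family of auxiliary sequences. We replace these constructions by two scalar identities (Lemma S1).

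1. In Section 2, we state the corrected main theorem (Theorem 1) and the linear theorem (Theorem 2). They are proved in Appendices A and B.
2. In Section 3, we show that the printed bound fails and that our correction has the right size.

Several ingredients come from earlier work.

- Summing the recursion is classical (Polyak and Juditsky, 1992; Moulines and Bach, 2011; Sheshukova et al., 2024). The last iterate is usually estimated as an additional error term.
- The formula for the correlation between two iterates, which lets us drop that term, is used by Jain et al. (2017).
- Summing the squared recursion is the argument of Lemma 1 of Bach and Moulines (2013). Combining it with Jensen's inequality to handle the Hölder term is the idea of PD.
- Truncating the spectrum at scale $1/(\gamma K)$ appears in Zou et al. (2021), and working coordinatewise in the eigenbasis in Meterez et al. (2025).

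**Notations.** We write $R^2=\operatorname{Tr}(H)$, and $\mu$ for the smallest eigenvalue of $H$. For $M\succcurlyeq0$, we set $\|x\|_M^2=x^\top Mx$. Further, $x^{\otimes2}=xx^\top$, $a\wedge b=\min(a,b)$, $a_+=\max(a,0)$ and $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$. Averages are written $\overline\eta_{K-1}=\frac1K\sum_{k=0}^{K-1}\eta_k$, and the excess risk is
$$
\mathcal E_K:=\mathbb E[F(\overline w_{K-1})-F(w_*)]=\tfrac12\,\mathbb E\|\overline\eta_{K-1}\|_H^2 .
$$

## 2. Non-asymptotic convergence results for (LSA)

### 2.1 Decomposition of the noise and assumptions on the random fields

The definitions and assumptions of this section are those of PD.

**Definition 2 (Additive and multiplicative noise).** Set $\xi_k^{\rm add}=\xi_k(0)$ and $\xi_k^{\rm mult}(\eta)=\xi_k(\eta)-\xi_k(0)$.

**Assumption 1 (Additive noise).** For some $\mathcal A\ge0$, we have $\mathbb E\|\xi_1^{\rm add}\|^2\le\mathcal A$. We write $\mathfrak C=\mathbb E[(\xi_1^{\rm add})^{\otimes2}]$.

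**Assumption 2 (Multiplicative noise).** For some $\mathcal M_1,\mathcal M_2>0$ and all $\eta\in\mathbb R^d$:

- **A2.1:** $\mathbb E\|\xi_1^{\rm mult}(\eta)\|^2\le2\mathcal M_2\|\eta\|_H^2+4\mathcal A$.
- **A2.2:** $\mathbb E\|\xi_1^{\rm mult}(\eta)\|^2\le\mathcal M_1\|\eta\|_H+3\mathcal M_2\|\eta\|_H^2$.

### 2.2 Convergence rate, general case

**Theorem 1 (Non-linear multiplicative noise).** *Let Assumptions 1 and 2 hold, and let $\gamma(R^2+2\mathcal M_2)\le1/2$. For $K\ge1$, set $\Delta=(\|\eta_0\|^2-\mathcal A\gamma^2K)_+$. Then*
$$
\begin{aligned}
\mathcal E_K\le\frac1{2K}\Bigg(&\frac{\sqrt{\|H^{-1/2}\eta_0\|^2+\Delta/\mu}}{\gamma\sqrt K}\wedge\frac{\|\eta_0\|}{\sqrt\gamma}+\sqrt{\operatorname{Tr}(\mathfrak CH^{-1})}\\
&+(10\mathcal A\gamma)^{1/4}\sqrt{\mathcal M_1\mu^{-1}}+(30\mathcal A\gamma)^{1/2}\sqrt{\mathcal M_2\mu^{-1}}\Bigg)^2 .
\end{aligned}
$$

The main theorem of PD (their Section 2.2) is this statement with $\Delta$ replaced by $0$. We call it the *printed bound*. Section 3 shows that it does not hold in general. Theorem 1 gives it verbatim in each of two cases:

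- $\|\eta_0\|^2\le\mathcal A\gamma^2K$, which covers every large horizon when $\mathcal A>0$;
- the minimum in the printed bound is attained by $\|\eta_0\|/\sqrt\gamma$.

The version whose first term is $\|\eta_0\|/\sqrt\gamma$ holds for every $K$, with no correction.

**Remark 1 (Another repair).** One may also leave the initial-condition term as printed, and replace $\mathcal A$ by $\mathcal A+\Delta/(10\gamma^2K)$ in the last two terms. Appendix A.3 proves this form too.

Applying $(a+b+c+d)^2\le4(a^2+b^2+c^2+d^2)$ gives the rate for a horizon-dependent step-size.

**Corollary 1.** *In the setting of Theorem 1, let $\gamma=K^{-\alpha}$ with $0<\alpha<1/2$. Then*
$$
\mathcal E_K\le\frac{60}K\left(\operatorname{Tr}(\mathfrak CH^{-1})+\frac{\|H^{-1/2}\eta_0\|^2+\Delta/\mu}{K^{1-2\alpha}}+\frac{\mathcal M_1\sqrt{\mathcal A}}{\mu K^{\alpha/2}}+\frac{\mathcal M_2\mathcal A}{\mu K^\alpha}\right).
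$$

This is the corollary stated by PD as soon as $\mathcal AK^{1-2\alpha}\ge\|\eta_0\|^2$.

### 2.3 Convergence rate, linear case

For projection-based compressors, PD use the following conditions instead of Assumption 2.

**Assumption 3 (Linearity).** There are random matrices $\Xi_k$ such that, for all $\eta$, we have $\xi_k^{\rm mult}(\eta)=\Xi_k\eta$ almost surely and $\mathbb E\|\Xi_1\eta\|^2\le\mathcal M_2\|\eta\|_H^2$.

**Assumption 4 (Covariances).** For some $S_{\rm add},S_{\rm mult}>0$, we have $\mathfrak C\preccurlyeq S_{\rm add}H$ and $\mathbb E[\Xi_1\Xi_1^\top]\preccurlyeq S_{\rm mult}H$.

**Theorem 2 (Linear multiplicative noise; PD, Section 2.3).** *Let Assumptions 1, 3 and 4 hold, and let $\gamma(R^2+\mathcal M_2)\le1$ and $4\gamma S_{\rm mult}\le1$. Then, for every $K\ge1$,*
$$
\mathcal E_K\le\frac1{2K}\left(\frac{\|\eta_0\|}{\sqrt\gamma}+\sqrt{\operatorname{Tr}(\mathfrak CH^{-1})}+2\sqrt{\gamma dS_{\rm add}S_{\rm mult}}\right)^2 .
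$$

This statement needs no correction.

## 3. Application to noiseless problems: necessity of the correction

### 3.1 Impact of the multiplicative noise on the initial-condition term

When $\mathcal A=0$, the printed bound implies $2K^2\mathcal E_K\le\|H^{-1/2}\eta_0\|^2/\gamma^2$. The limit of the left-hand side can be computed exactly.

**Proposition 1 (Exact limit).** *In the setting of Theorem 1 with $\mathcal A=0$,*
$$
\lim_{K\to\infty}2K^2\mathcal E_K=\frac{\|H^{-1/2}\eta_0\|^2}{\gamma^2}+\sum_{k\ge1}\mathbb E\|H^{-1/2}\xi_k(\eta_{k-1})\|^2 .
$$
*Hence the printed bound fails for all large $K$, unless $\xi_1(\eta_0)=0$ almost surely.*

**Proof.** The first inequality of Lemma S2 gives $\sum_{k\ge0}\mathbb E\|\eta_k\|_H^2\le\|\eta_0\|^2/\gamma$. Thus $\eta_K\to0$ in $L^2$, and the series above converges by A2.1. Summing (LSA) gives
$$
KH\overline\eta_{K-1}=\frac{\eta_0}\gamma+\sum_{k=1}^K\xi_k(\eta_{k-1})-\frac{\eta_K}\gamma .
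$$
Multiply by $H^{-1/2}$. On the right, the last term tends to $0$ in $L^2$ and the other terms are orthogonal in $L^2$. ∎

The failure already occurs for LMS with exact labels. Take features $x_k$ uniform on $\{-1,1\}^2$. Then $H=I$, and $\xi_k(\eta)=(I-x_kx_k^\top)\eta$ has norm $\|\eta\|$. Proposition 1 applies with $\mathcal M_2=2$, $\gamma=1/12$ and any $\eta_0\ne0$.

**Remark 2 (Origin of the error).** In their Appendix B.2, PD bound the multiplicative noise by applying their auxiliary inequality with $\eta_0=0$. That noise is evaluated along the actual iterates, which start from the actual $\eta_0$. Their argument therefore does not cover $\eta_0\ne0$.

### 3.2 Illustration in dimension 2

Let $H=\operatorname{Diag}(1,\mu)$ with $0<\mu\le1$, and let $(e_1,e_2)$ be the canonical basis. With independent uniform signs $\varepsilon_k$, take
$$
\xi_k(\eta)=\varepsilon_k\langle e_1,\eta\rangle e_2,\qquad\eta_0=e_1,\qquad\gamma=1/8 .
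$$
The hypotheses of Theorem 1 hold with $\mathcal M_2=1$, any $\mathcal M_1>0$ and any $\mathcal A\ge0$. Since $\langle e_1,\eta_k\rangle=(7/8)^k$, the series in Proposition 1 equals $64/(15\mu)$. With $\mathcal A=0$, we obtain the following values for $2K^2\mathcal E_K$ as $K\to\infty$.

| Printed bound | True limit | Theorem 1 |
|:-:|:-:|:-:|
| $64$ | $64\left(1+\frac1{15\mu}\right)$ | $64\left(1+\frac1\mu\right)$ |

**Interpretation.** Letting $\mu\to0$ shows that no universal factor repairs the printed bound. The table also shows that $\Delta/\mu$ cannot be divided by more than $15$.

The horizon at which $\Delta$ vanishes has the right order as well. For the same process, choose $\mathcal A=1/(60\gamma^2K)$ and $\mathcal M_1=1/K$. The printed bound on $2K^2\mathcal E_K$ then tends to $(8+2/\sqrt\mu)^2$. Since $4<64/15$, this is below the true limit for small $\mu$. So the printed bound can fail with $\mathcal A>0$ and $\|\eta_0\|^2=60\mathcal A\gamma^2K$.

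**Remark 3.** For LMS, the noise generated by the initial error is a known effect. Défossez and Bach (2015) obtain the constant $\|H^{-1/2}\eta_0\|^2/\gamma^2$ only as an equivalent when $\gamma\to0$, and the bounds of Zou et al. (2021) contain a term for this noise. Zhao et al. (2026) exhibit a similar two-dimensional transfer, from a fast direction to a slow one, for tail averaging.

## 4. Conclusion and open directions

**Conclusion.** Two summed identities yield both convergence theorems of PD, the first with a necessary correction of one transient term. The assumptions and the term $\operatorname{Tr}(\mathfrak CH^{-1})/K$ are unchanged, so their comparison of compressors through this term is unaffected.

**Open directions.** The best constant in front of $\Delta/\mu$ lies between $1/15$ and $1$, and we have not determined it. It would also be useful to extend the argument to compression with control variates, where the random fields are no longer i.i.d.

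---

# Supplementary material

Appendix A contains the entire proof of Theorem 1. Appendix B deduces Theorem 2 from Lemma S1.

**Additional notations.** Fix $K\ge1$ and set $\rho=2-\gamma R^2$. Let $G$ be the matrix obtained from $H$ by replacing each eigenvalue $\lambda$ with $\lambda^{-1}\wedge(\gamma K/\rho)$. Thus
$$
G\preccurlyeq H^{-1}\qquad\text{and}\qquad G\preccurlyeq gI,\quad\text{where } g:=\mu^{-1}\wedge(\gamma K/\rho).
$$

## A. Proof for non-linear multiplicative noise

### A.1 Proof principle

Lemma S1 bounds the iterates and their average in terms of the noise, treating $\eta_0/\gamma$ as a noise received at time $0$. Lemma S2 bounds the noise.

The field $\xi_k$ is independent of $\mathcal F_{k-1}$. We may therefore apply the assumptions at $\eta=\eta_{k-1}$, conditionally on $\mathcal F_{k-1}$. Under the hypotheses of either theorem, the iterates are then square-integrable by induction, and $\mathbb E[\xi_k(\eta_{k-1})\mid\mathcal F_{k-1}]=0$.

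### A.2 Two bounds

**Lemma S1 (Summing the recursion and its square).** *Consider (LSA) under Assumption 1, with square-integrable iterates and $\gamma R^2\le1$. Then*
$$
\rho\sum_{k=0}^{K-1}\mathbb E\|\eta_k\|_H^2\le\frac{\|\eta_0\|^2}\gamma+\gamma\sum_{k=1}^K\mathbb E\|\xi_k(\eta_{k-1})\|^2, \tag{S1}
$$
$$
\sqrt{K\,\mathbb E\|\overline\eta_{K-1}\|_H^2}\le\sqrt{\operatorname{Tr}(\mathfrak CH^{-1})}+\left(\frac{\|\eta_0\|_G^2}{\gamma^2K}+\frac1K\sum_{k=1}^K\mathbb E\|\xi_k^{\rm mult}(\eta_{k-1})\|_G^2\right)^{1/2}. \tag{S2}
$$

**Proof.** Put $z_0=\eta_0/\gamma$ and $z_k=\xi_k(\eta_{k-1})$ for $k\ge1$. Let $x_k$ and $y_k$ be the coordinates of $\eta_k$ and $z_k$ along a unit eigenvector of $H$ with eigenvalue $\lambda$. Since $\mathbb E[y_k\mid\mathcal F_{k-1}]=0$ for $k\ge1$,
$$
x_k=(1-\gamma\lambda)x_{k-1}+\gamma y_k,\qquad\mathbb Ex_k^2=(1-\gamma\lambda)^2\,\mathbb Ex_{k-1}^2+\gamma^2\,\mathbb Ey_k^2 .
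$$
Sum both relations over $k=1,\dots,K$. With $s=\sum_{k=0}^{K-1}x_k$ and $V=\sum_{k=0}^K\mathbb Ey_k^2$, we get
$$
\lambda s+\frac{x_K}\gamma=\sum_{k=0}^Ky_k,\qquad\lambda(2-\gamma\lambda)\sum_{k=0}^{K-1}\mathbb Ex_k^2+\frac{\mathbb Ex_K^2}\gamma=\gamma V .
$$

*First identity.* Its right-hand side has second moment $V$. On its left-hand side,
$$
\mathbb E[s\,x_K]=\sum_{k=0}^{K-1}(1-\gamma\lambda)^{K-k}\,\mathbb Ex_k^2\ge0 .
$$
Squaring and taking expectations thus gives $\lambda\,\mathbb Es^2\le V/\lambda$.

*Second identity.* As $2-\gamma\lambda\ge\rho$, it gives $\rho\lambda\sum_{k<K}\mathbb Ex_k^2\le\gamma V$. Summing over an orthonormal eigenbasis proves (S1). By Cauchy–Schwarz, it also gives $\lambda\,\mathbb Es^2\le(\gamma K/\rho)V$.

*Putting things together.* Keep the smaller of the two bounds on $\lambda\,\mathbb Es^2$ and sum over the eigenbasis:
$$
K\,\mathbb E\|\overline\eta_{K-1}\|_H^2\le\frac1K\sum_{k=0}^K\mathbb E\|z_k\|_G^2 .
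$$
The right-hand side is a squared $L^2$ norm of the sequence
$$
(z_0,\dots,z_K)=\big(0,\xi_1^{\rm add},\dots,\xi_K^{\rm add}\big)+\big(\eta_0/\gamma,\ \xi_1^{\rm mult}(\eta_0),\dots,\xi_K^{\rm mult}(\eta_{K-1})\big).
$$
The first summand has squared norm $\operatorname{Tr}(\mathfrak CG)\le\operatorname{Tr}(\mathfrak CH^{-1})$, so the triangle inequality proves (S2). ∎

**Lemma S2 (Size of the multiplicative noise).** *In the setting of Theorem 1, let*
$$
u=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\eta_k\|_H^2,\qquad v=\frac1K\sum_{k=1}^K\mathbb E\|\xi_k^{\rm mult}(\eta_{k-1})\|^2,
$$
*and set $u_0=10\mathcal A\gamma$ and $v_0=\mathcal M_1\sqrt{u_0}+3\mathcal M_2u_0$. Then*
$$
u\le u_0+\frac\Delta{\gamma K}\qquad\text{and}\qquad v\le v_0+\frac{(\rho-1)\Delta}{\gamma^2K}.
$$

**Proof.** The step-size condition gives $\rho\ge\frac32+2\gamma\mathcal M_2$ and $\gamma\mathcal M_2\le\frac14$. Assumption 2 and Jensen's inequality give
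$$
v\le2\mathcal M_2u+4\mathcal A\qquad\text{and}\qquad v\le\mathcal M_1\sqrt u+3\mathcal M_2u. \tag{S3}
$$

*First inequality.* Use (S1), then $\|a+b\|^2\le3\|a\|^2+\frac32\|b\|^2$, then (S3):
$$
\rho u\le\frac{\|\eta_0\|^2}{\gamma K}+\gamma\Big(3\mathcal A+\frac32v\Big)\le\frac{\|\eta_0\|^2}{\gamma K}+9\mathcal A\gamma+3\gamma\mathcal M_2u .
$$
Since $\rho-3\gamma\mathcal M_2\ge1$, we obtain $u\le9\mathcal A\gamma+\|\eta_0\|^2/(\gamma K)\le u_0+\Delta/(\gamma K)$.

*Second inequality.* If $u\le u_0$, then $v\le v_0$ by (S3). If $u>u_0$, the two bounds of (S3) give respectively
$$
\frac vu\le2\mathcal M_2+\frac2{5\gamma}\le\frac{\rho-1}\gamma\qquad\text{and}\qquad u_0\,\frac vu\le v_0 .
$$
Hence $v=u_0\frac vu+(u-u_0)\frac vu\le v_0+\frac\Delta{\gamma K}\cdot\frac{\rho-1}\gamma$. ∎

### A.3 Final theorem

**Proof of Theorem 1.** By (S2), $G\preccurlyeq gI$, Lemma S2 and $g\le1/\mu$,
$$
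\begin{aligned}
\sqrt{2K\mathcal E_K}&\le\sqrt{\operatorname{Tr}(\mathfrak CH^{-1})}+\sqrt{\frac{\|\eta_0\|_G^2}{\gamma^2K}+gv}\\
&\le\sqrt{\operatorname{Tr}(\mathfrak CH^{-1})}+\frac{\sqrt B}{\gamma\sqrt K}+\sqrt{\frac{v_0}\mu},
\end{aligned}\tag{S4}
$$
where $B=\|\eta_0\|_G^2+g(\rho-1)\Delta$. We bound $B$ in two ways.

- Since $G\preccurlyeq H^{-1}$, $g\le1/\mu$ and $\rho\le2$, we have $B\le\|H^{-1/2}\eta_0\|^2+\Delta/\mu$.
- Since $G\preccurlyeq gI$ and $\Delta\le\|\eta_0\|^2$, we have $B\le g\rho\|\eta_0\|^2\le\gamma K\|\eta_0\|^2$.

These give the two branches of the minimum. Finally, $\sqrt{v_0}\le(10\mathcal A\gamma)^{1/4}\sqrt{\mathcal M_1}+(30\mathcal A\gamma)^{1/2}\sqrt{\mathcal M_2}$. ∎

**Proof of Remark 1.** Start from the first line of (S4). Use $\|\eta_0\|_G^2\le\|H^{-1/2}\eta_0\|^2\wedge\gamma K\|\eta_0\|^2$ and $gv\le(\mathcal M_1\sqrt u+3\mathcal M_2u)/\mu$. Then apply $u\le10\gamma\big(\mathcal A+\Delta/(10\gamma^2K)\big)$, from Lemma S2, and the subadditivity of the square root. ∎

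## B. Proof for linear multiplicative noise

**Proof of Theorem 2.** We use the usual bias-variance decomposition. By linearity, $\eta_k=\eta_k'+\eta_k''$, where $\eta'$ follows (LSA) from $\eta_0$ with the fields $\eta\mapsto\Xi_k\eta$, and $\eta''$ follows (LSA) from $0$ with the fields $\xi_k$.

*Process without additive noise.* We have $\rho-\gamma\mathcal M_2\ge1$. Convexity, (S1) and Assumption 3 therefore give
$$
K\,\mathbb E\|\overline{\eta'}_{K-1}\|_H^2\le\sum_{k=0}^{K-1}\mathbb E\|\eta'_k\|_H^2\le\frac{\|\eta_0\|^2}\gamma .
$$

*Process started at the optimum.* Let $c=4\gamma S_{\rm add}$. We show by induction that $\mathbb E[(\eta_k'')^{\otimes2}]\preccurlyeq cI$, an analogue of the crude covariance bound of Jain et al. (2017). This holds for $k=0$. If it holds at $k-1$, then by independence and Assumption 4,
$$
\mathbb E[(\Xi_k\eta''_{k-1})^{\otimes2}]\preccurlyeq c\,\mathbb E[\Xi_k\Xi_k^\top]\preccurlyeq cS_{\rm mult}H. \tag{S5}
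$$
The noise is conditionally centered, and $(a+b)^{\otimes2}\preccurlyeq2a^{\otimes2}+2b^{\otimes2}$. Using $4\gamma S_{\rm mult}\le1$, we get
$$
\mathbb E[(\eta_k'')^{\otimes2}]\preccurlyeq c(I-\gamma H)^2+2\gamma^2(S_{\rm add}+cS_{\rm mult})H\preccurlyeq c(I-\gamma H)+c\gamma H=cI .
$$
So (S5) holds for every $k\ge1$. Since $\operatorname{Tr}(GH)\le d$, it gives $\mathbb E\|\Xi_k\eta''_{k-1}\|_G^2\le cdS_{\rm mult}$. By (S2),
$$
\sqrt{K\,\mathbb E\|\overline{\eta''}_{K-1}\|_H^2}\le\sqrt{\operatorname{Tr}(\mathfrak CH^{-1})}+2\sqrt{\gamma dS_{\rm add}S_{\rm mult}} .
$$

*Final bound.* Apply the triangle inequality in $L^2$ to $\overline\eta_{K-1}=\overline{\eta'}_{K-1}+\overline{\eta''}_{K-1}$. ∎
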